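\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IT}{\mathrm{IT}}

\title{The worst-case convergence factor of the randomized\\ projected linear systems solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RPLSS-GK method of Xiao, Li and Needell reads a random fraction $l$ of the rows of $A$ in each iteration and keeps its updates orthogonal. If $\kappa$ is the condition number of $A^TA$, their theorem guarantees the convergence factor $1-l/\kappa^2$, and related analyses give $1-l/\kappa$. We determine the true worst-case factor. The method satisfies, in mean square, the Chebyshev bound of conjugate gradients with $\kappa$ replaced by an explicit number $\kappa_l$ of order $\kappa/l^2$. This bound is sharp within a factor of four at every iteration, for all $l$ and all $\kappa>1$. We also prove that the method adapts to outlying eigenvalues at both ends of the spectrum. Each large outlier costs at most $8/(3l)$ iterations in expectation, whatever its size, and small outliers enter only through their logarithms. The results need no parameter tuning, preprocessing or lower bound on the block size, and they carry over to the column-action solver for least-squares problems.
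\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $b\in\R^m$ be given, and suppose that the linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
must be solved by reading only part of $A$ in each iteration. With full access to $A$, the behavior of conjugate gradients (CG) is described by two classical results: the sharp Chebyshev bound, and the bounds of Axelsson and Lindskog \cite{AL} for spectra with outliers. Both rest on the fact that the error is a polynomial in $A^TA$ applied to the initial error. Sampling new rows in each iteration destroys this structure. In this paper we prove counterparts of both results for the randomized projected linear systems solver (RPLSS) of Xiao, Li and Needell \cite{XLN}.

\subsection{Notations}
We write $A^{(i)}$ for the $i$-th row of $A$, $A^\dagger$ for its pseudo-inverse, $\mathcal R(A)$ for its range, and $\|\cdot\|$ for the Euclidean or spectral norm. The nonzero eigenvalues of $H=A^TA$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\kappa=\lambda_1/\lambda_d$. The sampling fraction $l\in(0,1)$ is such that $lm$ is an integer, and $\eta=(1-l)/l$. With $x_\star=A^\dagger b$, we put
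\[
e_k=x_k-x_\star,\qquad \eps_k=\|e_k\|^2,\qquad \rho_k=\|Ae_k\|^2 .
\]
The symbol $\E_k$ denotes expectation conditional on the first $k$ samples. Arithmetic is exact, and $0/0=0$.

\subsection{Projected solvers and their convergence rates}
The PLSS method of Brust and Saunders \cite{BS} is a sketch-and-project method whose sketch gains one column per iteration. With residuals as sketches it is equivalent to Craig's method, that is, CG for $AA^Ty=b$. The Gaussian Kaczmarz variant RPLSS-GK \cite{XLN} uses a randomly subsampled residual instead. The main convergence theorem in \cite[Section 2.1]{XLN} states that
\begin{equation}\label{old}
\E_k\eps_{k+1}\le\Big(1-\frac{l}{\kappa^2\sin^2\varphi_k}\Big)\eps_k,
\end{equation}
where $\varphi_k$ is the angle between the new direction and the span of the earlier updates. This angle depends on the history and on the block being drawn, so the a priori factor supplied by \eqref{old} is $1-l/\kappa^2$.

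The closest other work is that of Sun, Han and Xie \cite{SHX} and Sun, Qi, Han and Xie \cite{SQHX}, who orthogonalize stochastic gradients for general sketches, and of Zeng, Cai, Han and Xie \cite{ZCHX}, who treat a column-action method. Their estimates also concern a single step, and the gain from orthogonalization enters through a trajectory-dependent multiplier. In terms of $l$ and $\kappa$ alone they give $1-l/\kappa$. A gain is not automatic: CG with an adversarially varying preconditioner can be as slow as steepest descent \cite{KL}.

Square-root dependence on the condition number is known for other randomized methods, whose momentum parameters are set from spectral information. See \cite{LW,GHRS} for Nesterov-type schemes, and \cite{BCW,LCPP} for minibatch heavy ball with large batches or in high-dimensional models. The Kaczmarz++ method \cite{DNRY} also exploits large outlying singular values, using Hadamard preprocessing and block projections. Its guarantees do not account for small outliers.

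\subsection{Our contributions}
Define
\begin{equation}\label{kl}
\K(t)=\frac{\kappa(1-lt)(\kappa-lt)}{l^2t^2(1-t)(\kappa-t)},\qquad
\kappa_l=\min_{0<t<1}\K(t),\qquad
\omega=\frac{\sqrt{\kappa_l}-1}{\sqrt{\kappa_l}+1}.
\end{equation}
We prove the following for the unmodified RPLSS-GK method.
\begin{itemize}
\item Every consistent system satisfies $\E\eps_k\le4\omega^{2k}\eps_0$ (Theorem \ref{upper}). For $\kappa>1$ we have $1-4l/\sqrt\kappa<\omega^2<1-l/\sqrt\kappa$. As $l\to1$, the bound becomes the classical bound for CG.
\item For every $l$, $\kappa>1$ and $k$, the supremum of $\E\eps_k/\eps_0$ over all systems is at least $\omega^{2k}$ (Theorem \ref{lower}). Hence $\omega^2$ is the exact worst-case factor.
\item For all $p,q\ge0$ with $p+q<d$, the expected number of iterations needed to reach $\eps_k\le\delta\eps_0$ is at most
\begin{equation}\label{ALb}
\frac1l\bigg[\frac{8p}3+O(1)\sqrt{\frac{\lambda_{p+1}}{\lambda_{d-q}}}\Big(\log\frac2\delta+\sum_{i>d-q}\log\frac{\lambda_{d-q}}{\lambda_i}\Big)\bigg]
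\end{equation}
(Theorem \ref{outl}). Counted in passes over $A$, this is the Axelsson--Lindskog bound up to an absolute constant. It improves further when $A$ has small leverage scores.
\item The same statements hold for the column-action solver RPLSS-GCD (Corollary \ref{col}).
\end{itemize}

Analyses of CG without polynomials go back to Nemirovski and Yudin \cite{NY}, and Karimi and Vavasis \cite{KV} gave a potential shared by CG and Nesterov's method. Those arguments do not reach the Chebyshev factor. Our potentials are resolvents of $H$ compressed to the subspace not yet searched. Placing their poles outside the spectrum is in the spirit of the Gauss--Radau error bounds for CG \cite{GM}.

Section \ref{s2} treats the row-action solver and Section \ref{s3} the column-action solver. Section \ref{s4} gives two examples, and Section \ref{s5} concludes. Appendix \ref{app} constructs the spectral measure used in the lower bound.

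\section{RPLSS with the Gaussian Kaczmarz sketch}\label{s2}
Throughout this section, \eqref{sys} is consistent and $x_0\in\mathcal R(A^T)$. As in the analysis of \cite{XLN}, the weight matrix is the identity. A weight $W$ amounts to replacing $A$ by $AW^{1/2}$.

\begin{algorithm}[RPLSS-GK \cite{XLN}]\label{alg}
For $k=0,1,2,\dots$:
\begin{enumerate}
\item Draw a uniformly random set of $lm$ row indices, and let $D_k$ be its diagonal indicator matrix.
\item Compute $s_k=D_k(b-Ax_k)$. If $s_k=0$, set $x_{k+1}=x_k$.
\item Otherwise, let $q_k$ be the component of $A^Ts_k$ orthogonal to all earlier updates, and set $x_{k+1}=x_k+(\|s_k\|^2/\|q_k\|^2)\,q_k$.
\end{enumerate}
\end{algorithm}

We normalize the sampled direction as
\[
g_k=-l^{-1}A^Ts_k=He_k+A^T\xi_k,\qquad \xi_k=(l^{-1}D_k-I)Ae_k .
\]
Let $\U_0=\mathcal R(A^T)$ and $\U_{k+1}=\U_k\cap g_k^\perp$, and let $Q_k$ be the orthogonal projector onto $\U_k$. For a symmetric matrix $K$, let $K_k=Q_kK|_{\U_k}$ be its compression to $\U_k$. Inverses and other functions of $K_k$ are formed on $\U_k$ and extended by zero on $\U_k^\perp$. The spectrum of $H_k$ lies in $[\lambda_d,\lambda_1]$.

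Two lemmas are used in all of the proofs.

\begin{lemma}\label{proj}
We have $e_k=Q_ke_0$. If $K$ is symmetric and positive definite on $\U_0$, then
\begin{equation}\label{rank1}
K_{k+1}^{-1}=K_k^{-1}-\frac{K_k^{-1}g_kg_k^TK_k^{-1}}{g_k^TK_k^{-1}g_k}.
\end{equation}
Consequently $K_{k+1}^{-1}\preceq K_k^{-1}\preceq K_0^{-1}$, $K_{k+1}^{-1}e_{k+1}=K_{k+1}^{-1}e_k$, and for every vector $v$,
\begin{equation}\label{minf}
v^TK_{k+1}^{-1}v=\min_{\gamma\in\R}\,(v-\gamma g_k)^TK_k^{-1}(v-\gamma g_k).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $e_k=Q_ke_0$ and that the earlier updates span the orthogonal complement of $\U_k$ in $\U_0$. If $s_k=0$, then $g_k=0$ and nothing changes. Otherwise $q_k=-lQ_kg_k$ and $q_k^Te_k=-\|s_k\|^2\ne0$. Thus $e_{k+1}=e_k-q_kq_k^Te_k/\|q_k\|^2=Q_{k+1}e_0$, which completes the induction.

For $s_k\neq0$, put $\gamma=g_k^TK_k^{-1}v/g_k^TK_k^{-1}g_k$. The vector $u=K_k^{-1}(v-\gamma g_k)$ lies in $\U_{k+1}$ and satisfies $Q_{k+1}Ku=Q_{k+1}v$. Hence $u=K_{k+1}^{-1}v$, which is \eqref{rank1}. The same $\gamma$ attains the minimum in \eqref{minf}.
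\end{proof}

For $t\ge0$, let $\ell(t)=\max_iA^{(i)}(H+tI)^\dagger(A^{(i)})^T\in[0,1]$ be the largest ridge leverage score, and put
\[
\Gamma_t=1+\eta\,\ell(t)\le1/l .
\]

\begin{lemma}\label{mom}
We have $\E_k\xi_k=0$, $\E_k\|\xi_k\|^2=\eta\rho_k$, and $\E_k\,g_k^T(H_0+t)^{-1}g_k\le\Gamma_t\rho_k$ for $t\ge0$.
\end{lemma}
\begin{proof}
Each index is drawn with probability $l$, which gives the two identities. Two distinct indices are both drawn with probability $ll'$, where $l'=(lm-1)/(m-1)\le l$. Put $r=Ae_k$ and $F=A(H_0+t)^{-1}A^T\preceq I$. Then
\[
l^{-2}\E_k\,r^TD_kFD_kr=\frac1l\Big(l'\,r^TFr+(1-l')\sum_iF_{ii}r_i^2\Big)\le\frac{l'+(1-l')\ell(t)}{l}\,\rho_k\le\Gamma_t\rho_k.\qedhere
\]
\end{proof}

\subsection{A Chebyshev bound}
The iterates do not change when \eqref{sys} is multiplied by a scalar. In this subsection and the next we therefore assume $\lambda_d=1$ and $\lambda_1=\kappa$. Since $\K$ tends to infinity at both ends of $(0,1)$, it has a minimizer $t_-\in(0,1)$. Put
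\[
t_+=\frac{\kappa}{lt_-}>\kappa,\qquad
G_x(t)=\frac1t+\frac{1-l}{x-t}=l\Big(\frac1t+\frac{\eta x}{t(x-t)}\Big).
\]

\begin{lemma}\label{scal}
For $x\in\{1,\kappa\}$ and $0<t<1$,
\begin{equation}\label{ident}
G_x(t)=\K(t)\,G_x\big(\kappa/(lt)\big).
\end{equation}
Moreover, $G_x(t_-)\le\kappa_lG_x(t_+)$ for all $x\in[1,\kappa]$, and $t_+/t_-\le\kappa_l$. Finally, $1-4l/\sqrt\kappa<\omega^2\le1-l/\sqrt\kappa$, and the last inequality is strict if $\kappa>1$.
\end{lemma}
\begin{proof}
Identity \eqref{ident} follows from
\[
G_x(t)=\frac{x-lt}{t(x-t)},\qquad G_x\Big(\frac\kappa{lt}\Big)=\frac{l^2t(\kappa-xt)}{\kappa(\kappa-lxt)}.
\]
The function $x\mapsto G_x(t_-)-\kappa_lG_x(t_+)$ is convex on $[1,\kappa]$ and vanishes at both ends, so it is nonpositive. Since $\K(t)>\kappa/(lt)^2$, we have $\kappa_l\ge t_+/t_-$ and $1-\omega^2<4/\sqrt{\kappa_l}<4l/\sqrt\kappa$.

Now let $c=l/\sqrt\kappa$ and $w=\sqrt{1-c}$. The inequalities $(1-lt)(1-lt/\kappa)\le(1-ct)^2$ and $1-t/\kappa\ge1-t$, which are strict for $\kappa>1$, give $\sqrt{\K(t)}\le(1-ct)/(ct(1-t))$. At $t=1/(1+w)$ the right side equals $(1+w)/(1-w)$. Hence $\omega\le w$.
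\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{upper}
With $\omega$ as in \eqref{kl}, the iterates of Algorithm \ref{alg} satisfy, for every $k\ge0$,
\[
\E\|x_k-x_\star\|^2\le\Big(\frac{2\omega^k}{1+\omega^{2k}}\Big)^2\|x_0-x_\star\|^2\le4\Big(\frac{\sqrt{\kappa_l}-1}{\sqrt{\kappa_l}+1}\Big)^{2k}\|x_0-x_\star\|^2 .
\]
\end{theorem}
\begin{proof}
The matrices $K^-=H/t_--I$ and $K^+=I-H/t_+$ are positive definite on $\U_0$. Put $\Phi_k^\pm=e_k^T(K_k^\pm)^{-1}e_k$. Let $\vartheta=-\log\omega$, so that $\coth(\vartheta/2)=\sqrt{\kappa_l}$. Define $a_0=c_0=0$ and
\[
a_k=\sinh\big((k-\tfrac12)\vartheta\big),\qquad c_k=\cosh\big((k-\tfrac12)\vartheta\big)\qquad(k\ge1).
\]
By the addition formulas, $u_k=a_{k+1}-a_k$ satisfies $c_{k+1}+c_k=\sqrt{\kappa_l}\,u_k$ for all $k\ge0$. Our potential is $V_k=a_k^2\Phi_k^-+c_k^2\Phi_k^+$.

Apply \eqref{minf} to $K^-$ with $v=a_{k+1}e_k$ and $\gamma=u_k/t_-$. Apply it also to $K^+$ with $v=c_{k+1}e_k$ and $\gamma=\sqrt{\kappa_l}\,u_k/t_+$. In the two cases $Q_k(v-\gamma g_k)$ equals
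\[
a_ke_k-u_kK_k^-e_k-\frac{u_k}{t_-}Q_kA^T\xi_k
\qquad\text{and}\qquad
-c_ke_k+\sqrt{\kappa_l}\,u_kK_k^+e_k-\frac{\sqrt{\kappa_l}\,u_k}{t_+}Q_kA^T\xi_k .
\]
We expand the quadratic forms, using $\E_k\xi_k=0$, $e_k^TK_k^\pm e_k=\pm(\eps_k-\rho_k/t_\pm)$ and $(K_k^\pm)^{-1}\preceq(K_0^\pm)^{-1}$. With $F^\pm=t_\pm^{-2}A(K_0^\pm)^{-1}A^T$, this gives
\begin{align*}
a_{k+1}^2\E_k\Phi_{k+1}^-&\le a_k^2\Phi_k^--(a_{k+1}^2-a_k^2)\eps_k+u_k^2\Big(\frac{\rho_k}{t_-}+\E_k\xi_k^TF^-\xi_k\Big),\\
c_{k+1}^2\E_k\Phi_{k+1}^+&\le c_k^2\Phi_k^++(c_{k+1}^2-c_k^2)\eps_k+\kappa_lu_k^2\Big(-\frac{\rho_k}{t_+}+\E_k\xi_k^TF^+\xi_k\Big).
\end{align*}
The nonzero eigenvalues of $F^-+\kappa_lF^+$ are the positive numbers $f(\lambda_i)$, where
\[
f(x)=\frac{x}{t_-(x-t_-)}-\frac{\kappa_lx}{t_+(x-t_+)} .
\]
By Lemmas \ref{mom} and \ref{scal}, the last terms of the two inequalities add up to at most
\[
u_k^2\rho_k\max_{1\le x\le\kappa}\Big(\frac1{t_-}-\frac{\kappa_l}{t_+}+\eta f(x)\Big)=\frac{u_k^2\rho_k}{l}\max_{1\le x\le\kappa}\big(G_x(t_-)-\kappa_lG_x(t_+)\big)\le0 .
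\]
Now $c_k^2-a_k^2$ equals $0$ for $k=0$ and $1$ for $k\ge1$. Therefore $\E V_1\le\eps_0$, and $\E_kV_{k+1}\le V_k$ for $k\ge1$. Thus $\E V_k\le\eps_0$.

It remains to compare $V_k$ with $\eps_k$ for $k\ge1$. By Lemma \ref{scal}, $y=\sqrt{t_-/t_+}$ satisfies $\tanh(\vartheta/2)\le y<1$. For $x\in[1,\kappa]$, the Cauchy--Schwarz inequality gives
\[
\frac{a_k^2t_-}{x-t_-}+\frac{c_k^2t_+}{t_+-x}\ge\frac{(c_k+a_ky)^2}{1-y^2}\ge\Big(c_k\cosh\frac\vartheta2+a_k\sinh\frac\vartheta2\Big)^2=\cosh^2(k\vartheta).
\]
Applying this to the eigenvalues of $H_k$, we get $V_k\ge\cosh^2(k\vartheta)\,\eps_k$. Since $\cosh(k\vartheta)=(\omega^k+\omega^{-k})/2$, the theorem follows.
\end{proof}

\begin{remark}
Only the first two identities of Lemma \ref{mom} were used. The theorem therefore holds for any rule that, given the past, includes each row with probability $l$.
\end{remark}

\subsection{Sharpness of the bound}
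We construct systems on which, in the limit of large dimension, each iteration multiplies the whole spectral measure of the error by $\omega^2$. The measure comes from the following lemma, which is proved in Appendix \ref{app}.

\begin{lemma}\label{meas}
Let $\kappa>1$. There exist $\theta\in(0,1)$ and a probability measure $\sigma$ on $[1,\kappa]$ such that
\[
G=\theta G_1+(1-\theta)G_\kappa,\qquad \bar\rho=\int x\,d\sigma(x),\qquad B(t)=\int\frac{x}{x-t}\,d\sigma(x)
\]
satisfy
\begin{equation}\label{fix}
B(t)^2=(1-\omega^2)\big(B(t)-1\big)\big(B(t)+\bar\rho\,G(t)/l\big)\qquad(t<0).
\end{equation}
\end{lemma}

\begin{lemma}\label{conc}
Let $D$ be distributed as $D_k$. Let $r,v\in\R^m$ and a symmetric matrix $F$ be fixed, with norms at most $C$, and put $\xi=(l^{-1}D-I)r$. Then
\[
\E|v^T\xi|+\E\Big|\xi^TF\xi-\eta\sum_iF_{ii}r_i^2\Big|\le C'\big(\|r\|_\infty+m^{-1/4}\big),
\]
where $C'$ depends only on $C$ and $l$.
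\end{lemma}
\begin{proof}
Give the indices independent uniform labels in $[0,1]$. Let $D$ select the $lm$ smallest labels, let $D'$ select those below $l$, and put $\xi'=(l^{-1}D'-I)r$. The two selections differ in $|\operatorname{tr}D'-lm|$ places. By symmetry, $\E\|\xi-\xi'\|^2\le l^{-2}\|r\|^2m^{-1/2}$. As $\|\xi\|,\|\xi'\|\le C/l$, replacing $\xi$ by $\xi'$ changes the left side by $O(m^{-1/4})$.

The entries of $\xi'$ are independent and centered, with variances $\eta r_i^2$ and $|\xi_i'|\le|r_i|/l$. Hence $\E(v^T\xi')^2\le\eta\|v\|^2\|r\|_\infty^2$. The form $\xi'^TF\xi'$ has mean $\eta\sum_iF_{ii}r_i^2$ and variance at most $2l^{-4}\sum_{i,j}F_{ij}^2r_i^2r_j^2\le2l^{-4}\|F\|^2\|r\|^2\|r\|_\infty^2$.
\end{proof}

\begin{theorem}\label{lower}
Let $l\in(0,1)$ be rational and let $\kappa>1$. There is a sequence of systems with symmetric positive definite $A$, $\lambda_1/\lambda_d=\kappa$ and $\eps_0=1$, along which $\eps_k\to\omega^{2k}$ in probability for every fixed $k$. Consequently,
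\[
\omega^{2k}\le\sup\frac{\E\|x_k-x_\star\|^2}{\|x_0-x_\star\|^2}\le4\omega^{2k}\qquad(k\ge0),
\]
where the supremum is over consistent systems of all admissible sizes with $\lambda_1/\lambda_d=\kappa$.
\end{theorem}
\begin{proof}
For a large integer $j$, let $N=2^j$ and let $W$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. Choose a diagonal matrix $\Lambda$ whose first $j$ entries lie in $[1,\kappa]$ and have an empirical distribution converging weakly to $\sigma$ as $j\to\infty$. Let $\lfloor\theta(N-j)\rfloor$ of its other entries equal $1$, and let the rest equal $\kappa$.

Take an integer $M\ge2^N$ with $lM$ integral. Let $H$ be the direct sum of $M$ copies of $W\Lambda W^T$, and let $A=H^{1/2}$. Let each of the $M$ blocks of $e_0$ be $(jM)^{-1/2}$ times the sum of the first $j$ columns of $W$. We take $x_0=0$ and $b=-Ae_0$. Then $\|e_0\|=1$,
\begin{equation}\label{inf}
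\|Ae_0\|_\infty\le\sqrt{\kappa/M},\qquad\text{and}\qquad\|Hv\|_\infty\le\kappa\sqrt N\|v\|_\infty\quad\text{for all }v .
\end{equation}
For continuous $f$, all diagonal entries of $f(H)$ are equal, and they tend to $\theta f(1)+(1-\theta)f(\kappa)$.

All limits below are in probability as $j\to\infty$. Call a random vector $v$ \emph{flat} if $N^c\|Av\|_\infty\to0$ for every $c>0$. Put $\hat q_i=Q_ig_i/\|Q_ig_i\|$. We prove by induction on $k$ that
\begin{enumerate}
\item[(a)] $e_k^Tf(H_k)e_k\to\omega^{2k}\int f\,d\sigma$ for every continuous $f$ on $[1,\kappa]$;
\item[(b)] $e_k$ and $\hat q_0,\dots,\hat q_{k-1}$ are flat.
\end{enumerate}
Both hold for $k=0$ by construction. Assume them for $k$. Fix $t<0$, and put $R=(H_k-t)^{-1}$, $F=ARA$ and $r=Ae_k$. By \eqref{rank1}, the matrix $H(H-tI)^{-1}-F$ is positive semidefinite, with rank at most $k$ and norm at most $1$. Its trace is at most $k$, and $\|r\|_\infty\to0$. Hence
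\[
\sum_iF_{ii}r_i^2\to\omega^{2k}\bar\rho\,\psi,\qquad\psi=\frac{\theta}{1-t}+\frac{(1-\theta)\kappa}{\kappa-t}.
\]
Insert $g_k=He_k+A\xi_k$, and apply (a) and, conditionally on the past, Lemma \ref{conc}. Since $x^2/(x-t)=x+tx/(x-t)$, we obtain
\[
g_k^TRe_k\to\omega^{2k}B,\qquad g_k^TRg_k\to\omega^{2k}(\bar\rho+tB+\eta\bar\rho\psi)=\omega^{2k}\,t\,(B+\bar\rho G/l)>0,
\]
with $B$ and $G$ evaluated at $t$. Also $\int(x-t)^{-1}d\sigma=(B-1)/t$. By \eqref{rank1} and \eqref{fix},
\[
e_{k+1}^T(H_{k+1}-t)^{-1}e_{k+1}\to\frac{\omega^{2k}}t\Big(B-1-\frac{B^2}{B+\bar\rho G/l}\Big)=\omega^{2k+2}\int\frac{d\sigma(x)}{x-t}.
\]
The functions $(x-t)^{-1}$ with $t<0$ span a dense subspace of $C[1,\kappa]$, and $\|e_{k+1}\|\le1$. This proves (a) for $k+1$.

For (b), the identity $Ag_k=l^{-1}HD_kAe_k$ and \eqref{inf} show that $g_k$ is flat. Moreover $\|g_k\|\le\kappa/l$, so $Q_kg_k=g_k-\sum_{i<k}(\hat q_i^Tg_k)\hat q_i$ is flat. By Lemma \ref{conc}, $\|Q_kg_k\|\ge g_k^Te_k\to\omega^{2k}\bar\rho>0$. Hence $\hat q_k$ and $e_{k+1}=e_k-(\hat q_k^Te_k)\hat q_k$ are flat, and the induction is complete.

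Taking $f=1$ in (a) gives $\eps_k\to\omega^{2k}$. The expectations converge as well, because $\eps_k\le1$. The upper bound is Theorem \ref{upper}.
\end{proof}

\subsection{Outlying eigenvalues}
By Theorem \ref{lower}, a better rate requires more information than $l$ and $\kappa$. We now use the rest of the spectrum. For $t>0$, put
\[
F_k(t)=(I+H_k/t)^{-1},\qquad h_k(t)=e_k^TF_k(t)e_k\le\eps_k .
\]
The quantity $h_k(t)$ is nondecreasing in $t$ and, by Lemma \ref{proj}, nonincreasing in $k$. We shall repeatedly use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{cs}
\E[X^2/Y]\ge(\E|X|)^2/\E Y\qquad(Y\ge0,\text{ and }X=0\text{ whenever }Y=0).
\end{equation}
The next lemma handles the large eigenvalues, and the one after it handles the small ones.

\begin{lemma}\label{bad}
Let $\beta>0$, and let $p$ be the number of $\lambda_i$ that exceed $\beta$. Call an index $k$ with $e_k\ne0$ \emph{good} if $e_k^TH_kF_k(\beta)e_k\ge\rho_k/4$, and \emph{bad} otherwise. The expected number of bad indices is at most $\frac83\Gamma_\beta\,p$.
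\end{lemma}
\begin{proof}
On $\U_k$, let $R_k=(H_k+\beta)^{-1}$ and $C_k=I-2\beta R_k$. Let $C_k^+$ be the positive part of $C_k$, and put $\Psi_k=\operatorname{tr}C_k^+$. Then $\Psi_k\ge0$ and $\Psi_0\le p$.

Put $z=R_k^{1/2}g_k$, and let $\Pi$ be the orthogonal projector onto $\U_k\cap z^\perp$. By \eqref{rank1}, $R_{k+1}=R_k^{1/2}\Pi R_k^{1/2}$, which has the same nonzero eigenvalues as $\Pi R_k\Pi$. Thus $C_{k+1}$ has the eigenvalues of the compression of $C_k$ to the range of $\Pi$. Since $C_k\preceq C_k^+$,
\[
\Psi_{k+1}\le\operatorname{tr}(\Pi C_k^+)=\Psi_k-z^TC_k^+z/\|z\|^2\le\Psi_k .
\]
Let $\bar z=\E_kz=R_k^{1/2}H_ke_k$. By \eqref{cs}, Jensen's inequality and Lemma \ref{mom},
\[
\E_k(\Psi_k-\Psi_{k+1})\ge\frac{\bar z^TC_k^+\bar z}{\Gamma_\beta\rho_k}\ge\frac{\bar z^TC_k\bar z}{\Gamma_\beta\rho_k}=\frac1{\Gamma_\beta}\int\chi(2\chi-1)\,d\nu .
\]
Here $\chi(x)=x/(x+\beta)$, and $\nu$ is the probability measure defined by $\int f\,d\nu=e_k^TH_kf(H_k)e_k/\rho_k$. If $k$ is bad, then $\int\chi\,d\nu>3/4$, so the last integral is at least $3/8$ by convexity. Whether $k$ is bad is decided before $D_k$ is drawn. Summing over $k$ and taking expectations proves the lemma.
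\end{proof}

\begin{lemma}\label{det}
Let $\mu>0$ and $T_k=\eps_k-h_k(\mu)$. For every realization and all indices $k_0<\dots<k_P$ with $e_{k_{P-1}}\ne0$, the numbers $w_j=(\eps_{k_j}-h_{k_{j+1}}(\mu))/T_{k_j}$ satisfy $w_j\ge1$ and
\[
\prod_{j=0}^{P-1}w_j\le\prod_{i=1}^{\min(P,d)}\Big(1+\frac{\mu}{\lambda_{d+1-i}}\Big).
\]
\end{lemma}
\begin{proof}
We write the subscript $j$ for $k_j$ and omit the argument $\mu$. Put $\Delta_j=h_j-h_{j+1}\ge0$, so that $w_j=1+\Delta_j/T_j$. Define
\[
K=I+H/\mu,\qquad v_j=F_je_j\in\U_j,\qquad z_j=K(v_j-v_{j+1})\in\U_0 .
\]
Since $Q_jKv_j=e_j$, we have $Q_{j+1}z_j=0$. Hence $z_i\perp\U_j$ for $i<j$. Moreover, $F_jz_j=K^{-1}z_j=v_j-v_{j+1}$ and $h_j=v_j^TKv_j$, so $\Delta_j=z_j^T(v_j+v_{j+1})$. As $z_j^Tv_{j+1}=0$, it follows that
\begin{equation}\label{zz}
\Delta_j=z_j^TF_je_j=z_j^TF_jz_j=z_j^TK^{-1}z_j,\qquad z_i^TK^{-1}z_j=0\quad(i<j).
\end{equation}
On $\U_j$ we have $F_j^2=(I-F_j)(\mu H_j^{-1}-F_j)$, and the two factors are positive definite and commute. The Cauchy--Schwarz inequality and \eqref{zz} give $\Delta_j^2\le T_j(\mu z_j^TH_j^{-1}z_j-\Delta_j)$.

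Indices with $\Delta_j=0$ have $w_j=1$ and $z_j=0$, and we discard them. For the others, and for every $z\in z_j+\operatorname{span}\{z_i:i<j\}$,
\[
w_j\le\mu z_j^TH_j^{-1}z_j/\Delta_j=\mu z^TH_j^{-1}z/\Delta_j\le\mu z^TH_0^{-1}z/\Delta_j .
\]
By \eqref{zz}, the vectors $y_j=K^{-1/2}z_j/\sqrt{\Delta_j}$ are orthonormal. On $\U_0$ we have $\mu K^{1/2}H_0^{-1}K^{1/2}=I+\mu H_0^{-1}$. So $w_j$ is at most the squared distance from $y_j$ to the span of its predecessors, in the inner product defined by $I+\mu H_0^{-1}$. The product of these squared distances is the Gram determinant $\det\big[y_i^T(I+\mu H_0^{-1})y_j\big]$. Cauchy's interlacing theorem bounds it by the stated product.
\end{proof}

These two lemmas lead to the following estimate.

\begin{theorem}\label{outl}
Let $0<\alpha\le\beta$ and $0<\delta<1$. Let $p$ be the number of $\lambda_i$ that exceed $\beta$, and put
\[
\Sigma=\sum_{\lambda_i<\alpha}\log\frac\alpha{\lambda_i},\qquad L=\max\Big\{\Gamma_0,\sqrt{\Gamma_0\Gamma_\beta\,\beta/\alpha}\Big\}\le\frac1l\sqrt{\frac\beta\alpha}.
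\]
For Algorithm \ref{alg}, the iteration count $\IT_\delta=\min\{k:\eps_k\le\delta\eps_0\}$ satisfies
\[
\E\,\IT_\delta\le\frac83\,\Gamma_\beta\,p+108\,L\,\Big\lceil11\log\frac{1.1}\delta+33\,\Sigma\Big\rceil .
\]
In particular, $\beta=\lambda_{p+1}$ and $\alpha=\lambda_{d-q}$ give \eqref{ALb}.
\end{theorem}
\begin{proof}
Let $\mu=\alpha/10$ and $T_k=\eps_k-h_k(\mu)=e_k^TH_k(H_k+\mu)^{-1}e_k$. We divide the run into phases $[k_j,k_{j+1})$, starting from $k_0=0$ and stopping if the error vanishes. The index $k_{j+1}$ is the first $k>k_j$ with
\begin{equation}\label{stop}
\eps_{k_j}-\eps_k\ge T_{k_j}/4\qquad\text{or}\qquad\eps_{k_j}-h_k(\mu)\ge2T_{k_j}.
\end{equation}

\emph{The number of phases.} In the notation of Lemma \ref{det},
\[
T_{k_{j+1}}/T_{k_j}=w_j-(\eps_{k_j}-\eps_{k_{j+1}})/T_{k_j}.
\]
In the first case of \eqref{stop}, this is at most $w_j-\frac14\le\frac34w_j^2$, because $w_j\ge1$. In the second case $w_j\ge2$, and it is at most $w_j\le\frac12w_j^2$. We also have $T_0\le\eps_0$, $\eps_k\le(1+\mu/\lambda_d)T_k$, and $1+\mu/\lambda_i\le1.1\max\{1,\alpha/\lambda_i\}$. After $P$ phases, Lemma \ref{det} therefore gives
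\[
\eps_{k_P}\le1.1\exp(3\Sigma)\big(\tfrac34\cdot1.1^2\big)^P\eps_0\le1.1\exp(3\Sigma-P/11)\,\eps_0 .
\]
Thus $P=\lceil11\log(1.1/\delta)+33\Sigma\rceil$ phases suffice. By Lemma \ref{bad}, it remains to show that each phase contains at most $108L$ good indices in expectation.

\emph{A bounded reward.} Condition on the history up to $k_j$, and put
\[
T=T_{k_j},\qquad y=H_{k_j}(H_{k_j}+\mu)^{-1}e_{k_j},\qquad\Omega_k=y^TH_k^{-1}y .
\]
Then $e_{k_j}^Ty=T$, $\|y\|^2\le T$ and $\Omega_{k_j}\le T/\mu$. For $k$ in the phase, let $\mathcal E$ be the event that $k_{j+1}=k+1$, and define
\[
Z_k=1_{\mathcal E}+\frac{h_k(\beta)-h_{k+1}(\beta)}{2T}\,1_{\mathcal E^c}+\frac\mu T(\Omega_k-\Omega_{k+1}).
\]
The three terms are nonnegative, and each sums to at most $1$ over the phase. For the middle term, this holds because $h_{k_j}(\beta)-h_k(\beta)\le\eps_{k_j}-h_k(\mu)<2T$ for $k_j\le k<k_{j+1}$. Hence it suffices to prove that $\E_kZ_k\ge1/(36L)$ at every good index $k$ of the phase.

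\emph{The reward at a good index.} Within the phase, $\|e_{k_j}-e_k\|^2=\eps_{k_j}-\eps_k<T/4$. Hence $\E_k\,g_k^TH_k^{-1}y=e_k^Ty\ge T/2$. By \eqref{rank1}, \eqref{cs} and Lemma \ref{mom},
\begin{equation}\label{r1}
\E_k(\Omega_k-\Omega_{k+1})\ge\frac{T^2}{4\Gamma_0\rho_k}.
\end{equation}
If $\E_k1_{\mathcal E}\ge1/(16\Gamma_0)$, we are done, so assume the contrary. Put $v=F_k(\beta)e_k$, $X=g_k^Tv$ and $Y=g_k^TF_k(\beta)g_k$. Then $h_k(\beta)-h_{k+1}(\beta)=X^2/Y$ and $\E_kY\le\beta\Gamma_\beta\rho_k$. Since $k$ is good, $\bar X=\E_kX=e_k^TH_kF_k(\beta)e_k\ge\rho_k/4$. Moreover $v^THv\le\bar X$, so
\[
\E_kX^2\le(v^THv)\,\E_k\,g_k^TH_0^{-1}g_k\le\Gamma_0\rho_k\bar X\le4\Gamma_0\bar X^2 .
\]
By the Cauchy--Schwarz inequality, $\E_k[X1_{\mathcal E}]\le\bar X/2$. Thus $\E_k[X1_{\mathcal E^c}]\ge\rho_k/8$, and \eqref{cs} yields
\begin{equation}\label{r2}
\E_k\big[(h_k(\beta)-h_{k+1}(\beta))1_{\mathcal E^c}\big]\ge\frac{\rho_k}{64\beta\Gamma_\beta}.
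\end{equation}
Combining \eqref{r1} and \eqref{r2} with the arithmetic--geometric mean inequality, we obtain
\[
\E_kZ_k\ge\frac{\rho_k}{128\beta\Gamma_\beta T}+\frac{\mu T}{4\Gamma_0\rho_k}\ge\sqrt{\frac{\alpha}{1280\,\beta\,\Gamma_0\Gamma_\beta}}\ge\frac1{36L}.\qedhere
\]
\end{proof}

\begin{remark}
The thresholds $\alpha$ and $\beta$ appear only in the analysis, so the bound holds for the best choice of both. If $\ell(\beta)\le l$, then $\Gamma_\beta\le2$. The large outliers then account for $O(pl)$ passes over $A$, compared with $p$ passes in the bound for CG. The constants in Theorem \ref{outl} have not been optimized.
\end{remark}

\section{RPLSS with the Gaussian coordinate descent sketch}\label{s3}
Now let $A$ have full column rank, let $ln$ be an integer, and allow \eqref{sys} to be inconsistent. The RPLSS-GCD method \cite[Section 3.2]{XLN} draws $ln$ columns, with indicator matrix $D_k$, and forms $s_k=AD_kA^T(b-Ax_k)$. Its update satisfies
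\begin{equation}\label{gcd}
A(x_{k+1}-x_k)=\frac{s_k^T(b-Ax_k)}{\|q_k\|^2}\,q_k,
\end{equation}
where $q_k$ is the component of $s_k$ orthogonal to all $A(x_{i+1}-x_i)$ with $i<k$.

\begin{corollary}\label{col}
Theorems \ref{upper}, \ref{lower} and \ref{outl} hold for RPLSS-GCD, with $\eps_k=\|A(x_k-x_\star)\|^2$ and with $\ell(t)$ computed from $A^T$.
\end{corollary}
\begin{proof}
Put $\tilde e_k=A(x_k-x_\star)\in\mathcal R(A)$. Since $A^T(b-Ax_\star)=0$, we have $s_k=-AD_kA^T\tilde e_k$ and $s_k^T(b-Ax_k)=\|D_kA^T\tilde e_k\|^2$. By \eqref{gcd}, $\tilde e_k$ is the error sequence of Algorithm \ref{alg} for the matrix $A^T$, which has the same nonzero singular values as $A$. The matrices in Theorem \ref{lower} are symmetric and nonsingular, so the lower bound transfers too.
\end{proof}

\begin{remark}
The error of the auxiliary sequence $z_k$ in the extended solver RPLSS-GEK \cite[Section 2.2]{XLN} obeys the same recursion as $\tilde e_k$, and hence the same bounds. We make no such claim for the sequence $x_k$ of that solver, which does not use its earlier updates.
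\end{remark}

\section{Examples}\label{s4}
The following examples are evaluations of the theory, not computer experiments.

\begin{example}
Take $l=1/2$, the value used in the experiments of \cite{XLN}, and $\kappa=10^4$. The minimum in \eqref{kl} is attained near $t=0.72$, and $\sqrt{\kappa_l}\approx420$. The table lists the approximate number of iterations after which each expression falls to $10^{-6}$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Origin & Expression & Iterations\\ \hline
Estimate \eqref{old} with $\sin\varphi_k\le1$ & $(1-l/\kappa^2)^k$ & $2.8\times10^9$\\
Other one-step estimates & $(1-l/\kappa)^k$ & $2.8\times10^5$\\
Theorem \ref{upper} (sufficient) & $4\omega^{2k}$ & $1600$\\
Theorem \ref{lower} (necessary in the worst case) & $\omega^{2k}$ & $1450$\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $A$ be nonsingular and lower bidiagonal, and let $b-Ax_0$ be supported on its first entry. By induction, after $j$ nonzero steps the updates span the first $j$ coordinate directions and the residual is supported on entry $j+1$. Each iteration then performs one step of Craig's method with probability $l$, and otherwise does nothing. Hence $\E\,\IT_\delta$ is exactly $1/l$ times the iteration count of Craig's method. Golub--Kahan bidiagonalization brings every nonsingular system into this form by orthogonal transformations. So for every spectrum, a bound that depends only on the eigenvalues must lose a factor $1/l$ relative to Craig's method, as \eqref{ALb} does.
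\end{example}

\section{Conclusions}\label{s5}
The orthogonalization in RPLSS yields a provable gain, which we have described in two ways.
\begin{itemize}
\item In terms of $l$ and $\kappa$, the worst-case relative mean squared error of RPLSS-GK and RPLSS-GCD after $k$ iterations lies between $\omega^{2k}$ and $4\omega^{2k}$.
\item For spectra with outliers, both methods satisfy the Axelsson--Lindskog bound in expected passes over the matrix, up to an absolute constant and for every block size.
\end{itemize}
These results count iterations in exact arithmetic. They use the full history of updates, which takes $O(kn)$ storage and work at iteration $k$ of Algorithm \ref{alg}. The lower bound lets the dimension grow, so it is compatible with finite termination on a fixed system.

\appendix
\section{Details of the measure $\sigma$}\label{app}
We prove Lemma \ref{meas}. The function $G$ has the form of the map whose critical values are the edges of a Marchenko--Pastur law \cite{SC}, although no result on random matrices is needed here.

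\emph{Choice of $\theta$.} Differentiate \eqref{ident} at $t_-$, where $\K'(t_-)=0$, to get
\begin{equation}\label{der}
G_x'(t_-)=-\kappa_l\,\frac{t_+}{t_-}\,G_x'(t_+),\qquad x\in\{1,\kappa\}.
\end{equation}
Let $y=\sqrt{1-l}$, so that $G_x'(t)=y^2/(x-t)^2-1/t^2$. Then $G_x'(t_-)$ has the sign of $(1+y)t_--x$. Likewise, $G_1'(t_+)$ has the sign of $1-(1-y)t_+$, which is the sign of $(1+y)t_--\kappa$. As $\kappa>1$, equation \eqref{der} with $x=1$ forces $1<(1+y)t_-<\kappa$. Thus $G_1'(t_-)>0>G_\kappa'(t_-)$, and we can choose $\theta\in(0,1)$ with $G'(t_-)=0$. By \eqref{der} and \eqref{ident}, we also have $G'(t_+)=0$ and $G(t_-)=\kappa_lG(t_+)>0$.

\emph{Construction of $\sigma$.} Put
\[
\gamma=\frac{(1+\omega)^2}{G(t_-)},\qquad J(t)=\frac{\gamma G(t)-1-\omega^2}{\omega}.
\]
Since $\kappa_l=(1+\omega)^2/(1-\omega)^2$, we have $J(t_-)=2$, $J(t_+)=-2$ and $J'(t_\pm)=0$. The rational function $J$ has simple poles at $0$, $1$ and $\kappa$, and $J(\infty)=-\omega-\omega^{-1}$. On $(1,\kappa)$ it runs from $-\infty$ to $+\infty$, so there are points $z_1<z_2$ in that interval with $J(z_1)=-2$ and $J(z_2)=2$. This accounts for all six zeros of $J^2-4$. Hence $J^2-4=S^2$, where
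\[
S(t)=(\omega^{-1}-\omega)\,\frac{(t-t_-)(t-t_+)\sqrt{(t-z_1)(t-z_2)}}{t(t-1)(t-\kappa)} .
\]
We take the branch of the root that is analytic off $[z_1,z_2]$ and asymptotic to $t$. It is negative on $(-\infty,z_1)$.

Let $\zeta=(J+S)/2=2/(J-S)$. The signs of the factors of $S$ give the following.
\begin{itemize}
\item As $t\downarrow0$, $J\to+\infty$ and $S\to-\infty$. So $\zeta$ is analytic at $0$, with $\zeta(0)=0$.
\item As $t\uparrow1$, both $J$ and $S$ tend to $+\infty$. As $t\downarrow\kappa$, both tend to $-\infty$.
\item For $z_1<x<z_2$, we have $\operatorname{Im}\zeta(x+\mathrm i0)>0$. At infinity, $\zeta=-\omega$.
\end{itemize}
Therefore $\phi(t)=\zeta(t)/(\omega t)$ is analytic off $\{1,\kappa\}\cup[z_1,z_2]$, is bounded near the cut, and satisfies $\phi(\bar t)=\overline{\phi(t)}$ and $\phi(t)\sim-1/t$ at infinity. Its principal parts are $m_1/(1-t)$ and $m_\kappa/(\kappa-t)$, with $m_1,m_\kappa>0$. Cauchy's integral formula gives $\phi(t)=\int(x-t)^{-1}d\sigma(x)$, where $\sigma$ has the masses $m_1$ and $m_\kappa$ at $1$ and $\kappa$, and the density $\pi^{-1}\operatorname{Im}\phi(x+\mathrm i0)$ on $[z_1,z_2]$. This measure is positive, and the behavior of $\phi$ at infinity shows that its total mass is $1$.

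\emph{Verification of \eqref{fix}.} We have $B=1+t\phi=1+\zeta/\omega$. The equation $\zeta^2-J\zeta+1=0$ can be written as $\gamma G\zeta=(\omega+\zeta)(1+\omega\zeta)$, that is,
\[
B^2=(B-1)\big((1-\omega^2)B+\gamma G\big).
\]
Multiply by $t$ and let $t\to-\infty$. Since $tB\to-\bar\rho$ and $tG\to l$, we find $\gamma=(1-\omega^2)\bar\rho/l$. This proves \eqref{fix}.\qed

\end{document}
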